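\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp bounds for sections and moments of product measures restricted to symmetric convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
Let $\mu$ be a probability measure on $\R$ with a bounded even density, and condition $\mu^n$ on a symmetric convex set. We compute exactly, over all dimensions and all such sets, the infimum of the central sections of any given codimension and the supremum of the $L_p$ norms of the marginals for $-1<p\le2$, $p\ne0$. The answers are those of a Gaussian measure whose variance, possibly infinite, is given by an explicit one-dimensional formula. This characterizes the measures of finite variance for which such conditioning never increases the covariance matrix. The exact results extend to block sections for bounded, radially nonincreasing densities on $\R^d$. For even log-concave $\mu$ on $\R$ we also determine, up to universal constants, the largest $L_p$ norm for every $p\ge1$, in every fixed dimension and direction.
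\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Let $\mu(dx)=\phi(x)dx$ be an even probability measure on $\R$. Two extremal problems about $\mu^n$ have a long history. One asks how small its central sections can be. It contains the corresponding question for the balls $B_p^n$; see \cite{MP,Kol,Bar}. The other asks how large the moments of its marginals can be, that is, for sharp Khinchin inequalities.

Malliaris \cite{Mal} treated the two together. If $\hat\phi$ is positive and integrable and $\hat\phi(\sqrt t)$ is log-convex, then the main diagonal gives the smallest hyperplane section and the largest $L_p$ norms for $-1<p\le2$. When the variance is finite, the best dimension-free bounds are thus those of the Gaussian measure with the same variance. For Gaussian mixtures, results of this type are due to Eskenazis, Nayar and Tkocz \cite{ENT}.

The Fourier argument relies on independence, which is lost once we pass to a section or condition on a convex set. For the standard Gaussian measure this does no harm. If $K$ is symmetric and convex and $E$ is a subspace, then $\gamma_n(K)\le\gamma_E(K\cap E)$, and conditioning on $K$ decreases the covariance matrix. We want to know what replaces these facts for other product measures.

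By a \emph{restriction} of $\mu^n$ we mean a probability measure
\[
\mu^n_f=\frac{f\,\mu^n}{\int f\,d\mu^n},\qquad f:\R^n\to[0,+\infty)\ \text{ even and log-concave}.
\]
The main example is the indicator $f$ of a symmetric convex set. The section of $\mu^n_f$ by a subspace $E$ is
\[
S_f(E)=\frac1{\int f\,d\mu^n}\int_Ef(x)\prod_{i=1}^n\phi(x_i)\,\mathcal H^{\dim E}(dx).
\]

\textit{Question.} Over all dimensions and all restrictions, how small can the sections be, and how large can the moments of the marginals be?

For second moments this was studied by Barthe and Klartag \cite{BK}, in connection with spectral gaps. For log-concave $\mu$ they proved $\Cov(\mu^n_f)\le n\Cov(\mu^n)$, and the cube shows that the factor $n$ can be needed \cite[Theorem 18 and Section 3.1]{BK}. The dimension-free bounds that we know of come from Gaussian structure in $\mu$. The Brascamp--Lieb inequality \cite{BL} covers uniformly log-concave measures and mixtures of even ones. For Gaussian mixtures one can use the extension of Royen's correlation inequality \cite{Roy} proved in \cite{ENT}; see \cite[Section 3.3]{BK}, and \cite{MNT} for recent results on dependent mixtures. Here we answer the question for every bounded even density.

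\subsection{Main results and organization}
If $\phi$ is nonincreasing on $[0,+\infty)$, set
\begin{equation}\label{eq:Gamma1}
\Gamma(\mu)=\esssup_{r>0,\ \phi(r)>0}\ \frac{1}{\int_0^r\phi(t)\,dt}\left(\int_0^rt^2\phi(t)\,dt+\frac{r^2\phi(r)^2}{|\phi'(r)|}\right)\in(0,+\infty].
\end{equation}
The derivative exists almost everywhere, and $1/0=+\infty$. We always use such a version of the density when there is one. When there is none, set $\Gamma(\mu)=+\infty$. Throughout, $G$ denotes a standard Gaussian variable or vector and $\|T\|_p=(\E|T|^p)^{1/p}$.

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R$ with a bounded even density, and let $X$ denote a random vector with law $\mu^n_f$.

\noindent$\bullet$ For every $k\ge1$,
\[
\inf_{n\ge k}\ \inf_f\ \inf_{\operatorname{codim}E=k}S_f(E)=\big(2\pi\Gamma(\mu)\big)^{-k/2}.
\]
$\bullet$ For every $p\in(-1,2]\setminus\{0\}$,
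\[
\sup_n\ \sup_f\ \sup_{\theta\in S^{n-1}}\|\langle\theta,X\rangle\|_p=\sqrt{\Gamma(\mu)}\,\|G\|_p .
\]
In particular $\sup_{n,f}\|\Cov(\mu^n_f)\|_{op}=\Gamma(\mu)$. The values are the same if $f$ runs only over indicators of symmetric convex sets.
\end{theorem}

The extreme values are approached as $n\to\infty$ by sliding a cube $[-r,r]^n$ along the main diagonal. The two terms in \eqref{eq:Gamma1} record the fluctuations inside the cube and those of its center. Comparing $\Gamma(\mu)$ with the variance gives the following characterization.

\begin{corollary}\label{cor:iff}
Let $\mu$ have a bounded even density and finite variance $\sigma^2$. The following are equivalent.
\begin{enumerate}
\item $\Cov(\mu^n_f)\le\Cov(\mu^n)$ for every $n$ and every restriction.
\item $S_f(\theta^\perp)\ge(2\pi\sigma^2)^{-1/2}$ for every $n$, every restriction and every $\theta\in S^{n-1}$.
\item The density has a version $\phi$ which is nonincreasing on $[0,+\infty)$, and
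\[
|\phi'(r)|\int_0^r(\sigma^2-t^2)\phi(t)\,dt\ \ge\ r^2\phi(r)^2\qquad\text{for almost every }r>0 .
\]
\end{enumerate}
\end{corollary}

Condition (3) holds whenever $\phi(\sqrt t)$ is log-convex, which is much less than being a Gaussian mixture. It does not follow from the Fourier hypothesis of \cite{Mal}. Both facts are shown in Section \ref{sec:examples}.

For log-concave measures we can also fix the dimension and the direction, and allow large $p$, at the cost of universal constants. Write $\phi=\phi(0)e^{-V}$ with $V:\R\to[0,+\infty]$ even, convex and lower semicontinuous. Let $\rho=\max\{r:V(r)\le1\}$, and put
\[
N(x)=x^2\min_{|x|\le r\le\rho}\frac{V(r)}{r^2}\quad\text{for }0<|x|\le\rho,\qquad N(x)=V(x)\quad\text{otherwise}.
\]
We write $A\asymp B$ if $A/B$ lies between two positive universal constants.

\begin{theorem}\label{thm:fixed}
Let $\mu$ be a probability measure on $\R$ with an even log-concave density, and let $X$ have law $\mu^n_f$. For every $n$, every $\theta\in\R^n\setminus\{0\}$ and every $p\ge1$,
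\[
\sup_f\|\langle\theta,X\rangle\|_p\ \asymp\ \|\theta\|_{N,p}:=\sup\Big\{\langle\theta,x\rangle:\ \sum_{i=1}^nN(x_i)\le p\Big\}.
\]
Moreover,
\begin{equation}\label{eq:covn}
\sup_f\|\Cov(\mu^n_f)\|_{op}\ \asymp\ \max_{0\le r\le\rho}\frac{r^2}{V(r)+1/n}.
\end{equation}
\end{theorem}

The first estimate is the analogue, for restrictions, of the theorem of Gluskin and Kwapie\'n \cite{GK} on independent sums. The second replaces the factor $n$ of Barthe and Klartag by the correct order for each measure.

Section \ref{sec:prelim} fixes notation. In Section \ref{sec:main} we prove a more general form of Theorem \ref{thm:main}, for radial measures on $\R^d$ and a larger class of functionals, and deduce sharp vector Khinchin inequalities. Theorem \ref{thm:fixed} is proved in Section \ref{sec:fixed}, together with an optimal bound for Laplace transforms. Section \ref{sec:final} contains some further consequences.

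\section{Preliminary notions}\label{sec:prelim}

\subsection{Unimodal functions}
Following Kanter \cite{Kan}, we call a nonnegative function on a Euclidean space \emph{unimodal} if it is an integral of even log-concave functions against a positive measure. Such a function is even and nonincreasing along rays, so it is maximal at the origin. A nonnegative even function whose superlevel sets are convex is unimodal, by the layer cake formula.

Products of unimodal functions are unimodal, and so are their compositions with linear maps. By Pr\'ekopa's theorem \cite{Pre} that marginals of log-concave functions are log-concave, marginals of unimodal functions are unimodal. In particular, if $f$ is unimodal and $Q$ is a symmetric convex set, then
\begin{equation}\label{eq:anderson}
\int_{Q+y}f\le\int_Qf\qquad\text{for all }y,
\end{equation}
which is Anderson's inequality \cite{And}.

\subsection{Radial measures and block notation}\label{sec:radial}
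By a \emph{radial unimodal measure} on $\R^d$ we mean a probability measure $\mu(dx)=\phi(|x|)dx$, where $\phi:[0,+\infty)\to[0,+\infty)$ is nonincreasing and right-continuous. In particular $\phi$ is bounded. At points where $\phi$ is positive and differentiable we put
\[
\Gamma(\mu,r)=\frac{1}{d\int_0^rt^{d-1}\phi(t)\,dt}\left(\int_0^rt^{d+1}\phi(t)\,dt+\frac{r^{d+1}\phi(r)^2}{|\phi'(r)|}\right),
\]
and $\Gamma(\mu)$ is the essential supremum of this function. For $d=1$ this is \eqref{eq:Gamma1}. Dilating $\mu$ by $c$ multiplies $\Gamma(\mu)$ by $c^2$. The inequality $\Gamma(\mu)\le s$ means that
\begin{equation}\label{eq:cond}
\frac{r^{d+1}\phi(r)^2}{|\phi'(r)|}\le R_s(r):=\int_0^r(sd-t^2)\,t^{d-1}\phi(t)\,dt\qquad\text{a.e. on }\{\phi>0\}.
\end{equation}
In that case $R_s\ge0$ everywhere, since $R_s$ is continuous and is constant on $\{\phi=0\}$.

Points of $\R^{nd}$ are written $x=(x_1,\dots,x_n)$ with $x_i\in\R^d$, and a dot denotes the inner product of $\R^d$. Restrictions and their sections are defined as before. For $b\in\R^n$ we set
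\[
\langle b,x\rangle=\sum_ib_ix_i\in\R^d,\qquad \nabla_b=\sum_ib_i\nabla_{x_i},\qquad\Delta_b=\nabla_b\cdot\nabla_b .
\]
A $k\times n$ matrix $A$ with rows $\theta^1,\dots,\theta^k$ acts by $Ax=(\langle\theta^j,x\rangle)_{j\le k}\in\R^{kd}$. If the rows are orthonormal, then $\ker A$ is a block subspace of codimension $kd$. For $X$ with law $\mu^n_f$, integration over the fibers $\{Ax=z\}$ gives a density of $AX$ whose value at $z=0$ is $S_f(\ker A)$. This density is unimodal when $\mu$ is a radial unimodal measure.

\section{Restrictions of product measures}\label{sec:main}

\subsection{The general argument}
Our main result is a comparison with a single Gaussian measure.

\begin{theorem}\label{thm:general}
Let $\mu$ be a radial unimodal measure on $\R^d$ with $\Gamma=\Gamma(\mu)<+\infty$. Let $X$ have law $\mu^n_f$, let $G$ be standard Gaussian in $\R^{nd}$, and let $A$ be a $k\times n$ matrix. Then:

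1) $\E e^{-|AX|^2/2}\ge\E e^{-\Gamma|AG|^2/2}$.

2) If the rows of $A$ are orthonormal, then $S_f(\ker A)\ge(2\pi\Gamma)^{-kd/2}$.

3) If the rows of $A$ are orthonormal and $h:(0,+\infty)\to\R$ is convex and nonincreasing, then
\[
\E h(|AX|^2)\ge\E h(\Gamma|AG|^2).
\]
For each $k$ and $h$, the right-hand sides in 2) and 3) are the infima of the left-hand sides over $n$, $f$ and $A$.
\end{theorem}

The three inequalities come from the next lemma. We write $\mu^n$ as a mixture of products of balls, and move each ball at a speed depending on its radius. The speed is chosen so that, to first order, the motion multiplies the density by a linear function. Taking the second variation of Pr\'ekopa's inequality is a classical idea (see \cite{BL,BoL}), and monotonicity of the marginals is used for the diagonal terms much as in \cite[Theorem 18]{BK}.

\begin{lemma}\label{lem:key}
Let $\mu$ be a radial unimodal measure with $\Gamma(\mu)\le1$, and let $X$ have law $\mu^n_f$. Then $\E|X|^2<\infty$. If $g\in C^2(\R^{nd})$ is unimodal with bounded first and second derivatives, then for all $b\in S^{n-1}$,
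\begin{equation}\label{eq:key}
\E\Big[\Delta_bg(X)-2\langle b,X\rangle\cdot\nabla_bg(X)+\big(|\langle b,X\rangle|^2-d\big)g(X)\Big]\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=-d\phi$, a finite measure on $(0,+\infty)$, and let $B_r$ be the open ball of radius $r$ in $\R^d$. Then $\phi(|x|)=\int\one_{B_r}(x)\,\lambda(dr)$. The absolutely continuous part of $\lambda$ is $|\phi'|\,dr$, and $\phi'\ne0$ a.e. on $\{\phi>0\}$ by \eqref{eq:cond}. Define the speed
\[
v(r)=\frac{r\phi(r)}{|\phi'(r)|}
\]
on a subset of $\{\phi>0\}$ of full Lebesgue measure which is null for the singular part of $\lambda$, and put $v=0$ elsewhere. Then
\begin{equation}\label{eq:speed}
v\,d\lambda=r\phi(r)\,dr,\qquad r^{d-1}v^2\,d\lambda\le R_1(r)\,dr .
\end{equation}
For $u\in C^1_c(\R^d)$, Fubini's theorem and the divergence theorem give
\begin{equation}\label{eq:ident}
\int\!\!\int_{B_r}u\,dx\,\lambda(dr)=\int u\,d\mu,\qquad
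\int v(r)\int_{B_r}\nabla u\,dx\,\lambda(dr)=\int x\,u(x)\,\mu(dx).
\end{equation}

Assume first that $f$ is smooth and compactly supported, and put $F=fg$. Fix $r_1,\dots,r_n>0$ and a unit vector $e\in\R^d$. Let
\[
Q=B_{r_1}\times\dots\times B_{r_n},\qquad v_i=v(r_i),\qquad \xi=(b_iv_ie)_{i\le n},\qquad\eta=(b_ie)_{i\le n}.
\]
The function
\[
I(t)=\int_Qf(x+t\xi)\,g(x+t\xi-t\eta)\,dx
\]
is of class $C^2$ and is a marginal of a unimodal function of $(x,t)$. Hence
\[
0\ge I''(0)=\int_Q\Big(\partial_\xi^2F-2\,\partial_\xi(f\,\partial_\eta g)+f\,\partial_\eta^2g\Big).
\]
Summing over an orthonormal basis of vectors $e$, we get
\begin{equation}\label{eq:box}
\int_Q\Big(\sum_{i,j}b_ib_jv_iv_j\,\nabla_{x_i}\!\cdot\nabla_{x_j}F-2\sum_ib_iv_i\,\nabla_{x_i}\!\cdot(f\nabla_bg)+f\Delta_bg\Big)\le0 .
\end{equation}
We integrate this against $\lambda(dr_1)\cdots\lambda(dr_n)$. Each term is integrable. Indeed, a term containing $v_i$ vanishes for large $r_i$ by the divergence theorem, and \eqref{eq:speed} controls bounded $r_i$. By \eqref{eq:ident}, the terms other than those with $i=j$ in the first sum contribute
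\begin{equation}\label{eq:offdiag}
\int\Big(\sum_{i\ne j}b_ib_j\,(x_i\cdot x_j)\,g-2\langle b,x\rangle\cdot\nabla_bg+\Delta_bg\Big)f\,d\mu^n .
\end{equation}

For the terms with $i=j$, let $F_i(x_i)$ be the integral of $F$ against $\mu^{n-1}$ in the other variables. It is unimodal, so $\bar F_i(r)=\int_{S^{d-1}}F_i(r\omega)\,d\omega$ is nonincreasing. Since $\int_{B_r}\Delta F_i=r^{d-1}\bar F_i'(r)$, the coefficient of $b_i^2$ is
\[
\int r^{d-1}v(r)^2\bar F_i'(r)\,\lambda(dr)\ \ge\ \int_0^\infty R_1\bar F_i'\,dr=-\int_0^\infty R_1'\bar F_i\,dr=\int(|x_i|^2-d)\,gf\,d\mu^n .
\]
The inequality uses \eqref{eq:speed} and $\bar F_i'\le0$. Adding these terms to \eqref{eq:offdiag} proves \eqref{eq:key}.

A general $f$ is bounded by $f(0)$. Convolving $f\one_{\{|x|\le L\}}$ with a smooth, compactly supported, even and log-concave approximate identity, we obtain \eqref{eq:key} for $f\one_{\{|x|\le L\}}$ by bounded convergence. Now let $L\to\infty$. The case $g=1$ and monotone convergence give $\E|X|^2\le nd$, and then dominated convergence applies to every $g$.
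\end{proof}

To choose $g$ we use the Stein equation of the Gamma distribution (see \cite{Luk}). We need the following monotonicity property of its solution.

\begin{lemma}\label{lem:stein}
Let $h$ be smooth, convex, nonincreasing and compactly supported on $[0,+\infty)$. Let $\alpha>0$, and let $\bar h$ be the mean of $h$ under the density proportional to $u^{\alpha-1}e^{-u}$. There is a smooth nonincreasing $\chi\ge0$ on $[0,+\infty)$ such that
\[
u\chi'(u)+(\alpha-u)\chi(u)=h(u)-\bar h,
\]
and $\chi^{(j)}(u)=O(u^{-j-1})$ at infinity for every $j\ge0$.
\end{lemma}

\begin{proof}
The function
\[
\chi(u)=u^{-\alpha}e^u\int_0^u(h(t)-\bar h)\,t^{\alpha-1}e^{-t}\,dt=\int_0^1(h(tu)-\bar h)\,t^{\alpha-1}e^{(1-t)u}\,dt
\]
is smooth and solves the equation. To the right of the support of $h$ it equals $\bar h\int_0^\infty(1+t)^{\alpha-1}e^{-ut}dt$. This gives the decay, and shows that $\chi\ge0$ and $\chi'\le0$ there.

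Differentiating the equation twice gives
\[
u\chi'''+(\alpha+2-u)\chi''-2\chi'=h''\ge0 .
\]
Suppose that $\chi'$ has a positive maximum, at $u_0$. If $u_0>0$, then $\chi''(u_0)=0$ and $\chi'''(u_0)\le0$. If $u_0=0$, then $\chi''(0)\le0$. In both cases the left-hand side is negative at $u_0$, a contradiction. Thus $\chi'\le0$ everywhere, and therefore $\chi\ge0$.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{thm:general}]
By dilation we may assume $\Gamma=1$.

1) Let $b^1,\dots,b^n$ be an orthonormal eigenbasis of $A^TA$, with eigenvalues $\beta_j\ge0$. For $t\ge0$ apply \eqref{eq:key} to $g_t(x)=e^{-t|Ax|^2/2}$ and $b=b^j$. We have
\[
\nabla_bg_t=-t\beta_j\langle b,x\rangle g_t,\qquad \Delta_bg_t=\big(t^2\beta_j^2|\langle b,x\rangle|^2-t\beta_jd\big)g_t,
\]
so that
\[
\E\big[|\langle b^j,X\rangle|^2g_t(X)\big]\le\frac d{1+t\beta_j}\,\E g_t(X).
\]
Hence $\frac{\partial}{\partial t}\log\E g_t(X)\ge-\frac d2\sum_j\frac{\beta_j}{1+t\beta_j}$. Integrating over $[0,1]$ gives $\E g_1(X)\ge\prod_j(1+\beta_j)^{-d/2}=\E g_1(G)$.

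2) The density of $AX$ is maximal at the origin. By 1),
\[
S_f(\ker A)\ge\Big(\frac t{2\pi}\Big)^{kd/2}\E e^{-t|AX|^2/2}\ge\Big(\frac t{2\pi(1+t)}\Big)^{kd/2},
\]
and we let $t\to\infty$.

3) Put $U=|AX|^2/2$ and $\alpha=kd/2$. After rescaling $h$, we have to show $\E h(U)\ge\bar h$. Suppose first that $h$ is as in Lemma \ref{lem:stein}, and let $\psi(u)=\int_0^\infty\chi(u+t)e^{-t}dt$. Then $\psi$ is nonnegative and nonincreasing, it has the same decay as $\chi$, and $\psi-\psi'=\chi$. So Lemma \ref{lem:key} applies to $g(x)=\psi(|Ax|^2/2)$. Summing \eqref{eq:key} over the rows $b$ of $A$ and dividing by $2$ yields
\[
0\ge\E\big[U(\psi''-2\psi'+\psi)(U)-\alpha(\psi-\psi')(U)\big]=-\E\big[U\chi'(U)+(\alpha-U)\chi(U)\big]=\bar h-\E h(U).
\]
By uniform approximation the inequality holds for $h(u)=(c-u)_+$.

For general $h$, the function $\max\{h,h(L)\}$ is a constant plus a positive mixture of these, so the inequality holds for it. For $L\ge1$ it differs from $h$ by at most $Cu$, with $C$ independent of $L$. The difference tends to $0$ as $L\to\infty$, and dominated convergence completes the proof.
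\end{proof}

\subsection{Sharpness}
In the next two statements $T_n=(X_1+\dots+X_n)/\sqrt n$, where $X$ has law $\mu^n_{f_n}$. For $n\ge2$, the density of $T_n$ obtained by integration over fibers will be a mixture of convolutions of bounded integrable functions, and is continuous. Its value at $0$ is the section orthogonal to the diagonal.

\begin{proposition}\label{prop:sharp}
Let $\mu$ be a radial unimodal measure on $\R^d$, and suppose that $\phi$ is positive and differentiable at $r>0$. For $\varepsilon>0$ consider the even log-concave functions
\[
f_n(x)=\int_{\R^d}e^{-\varepsilon|y|^2/2}\prod_{i=1}^n\one_{B_r}\Big(x_i-\frac y{\sqrt n}\Big)\,dy .
\]
Then the density of $T_n$ converges uniformly to that of $\sqrt{s_\varepsilon}\,G$, where $s_\varepsilon\uparrow\Gamma(\mu,r)$ as $\varepsilon\downarrow0$.
\end{proposition}

\begin{proof}
Let $m=\mu(B_r)$ and $\Phi(z,\xi)=m^{-1}\int_{B_r+z}e^{i\xi\cdot x}\mu(dx)$. By \eqref{eq:anderson}, $|\Phi|\le1$. By Fubini's theorem,
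\[
\E e^{i\xi\cdot T_n}=\frac{Z_n(\xi)}{Z_n(0)},\qquad Z_n(\xi)=\int_{\R^d}e^{-\varepsilon|y|^2/2}\,\Phi\Big(\frac y{\sqrt n},\frac\xi{\sqrt n}\Big)^ndy .
\]
We expand $\Phi$ at the origin. The function $D_z=\one_{B_r+z}-\one_{B_r}$ satisfies $\int|D_z|=O(|z|)$ and
\[
\int D_z=0,\qquad\int xD_z=|B_r|\,z,\qquad\int|x|^2D_z=|B_r|\,|z|^2 .
\]
On its support, $\phi(|x|)=\phi(r)+\frac{\phi'(r)}{2r}(|x|^2-r^2)+o(|z|)$. Therefore
\begin{equation}\label{eq:expand}
\Phi(z,\xi)=1-\frac H2|z|^2+iM\,z\cdot\xi-\frac{\sigma_r^2}2|\xi|^2+o(|z|^2+|\xi|^2),
\end{equation}
where
\[
H=\frac{|B_r|\,|\phi'(r)|}{rm},\qquad M=\frac{|B_r|\,\phi(r)}m,\qquad\sigma_r^2=\frac1{dm}\int_{B_r}|x|^2d\mu .
\]
So the integrand of $Z_n$ tends pointwise to $\exp\big(-\frac{H+\varepsilon}2|y|^2+iMy\cdot\xi-\frac{\sigma_r^2}2|\xi|^2\big)$.

The convergence also holds in $L_1(dy\,d\xi)$. By \eqref{eq:expand} there is $\delta>0$ such that the integrand is dominated by $\exp(-\frac\varepsilon4|y|^2-\frac{\sigma_r^2}4|\xi|^2)$ on $\{|y|,|\xi|\le\delta\sqrt n\}$. Next, $\Phi(0,\cdot)$ is the characteristic function of a density, and $\Phi(z,\cdot)\to\Phi(0,\cdot)$ uniformly as $z\to0$. Thus there are $\delta'\in(0,\delta)$ and $c>0$ with $|\Phi(z,\xi)|\le1-c$ for $|z|\le\delta'$ and $|\xi|\ge\delta$. Finally, Plancherel's theorem gives $\int|\Phi(z,\xi/\sqrt n)|^2d\xi\le Cn^{d/2}$ uniformly in $z$. The remaining region therefore contributes at most
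\[
C'n^{d/2}\Big((1-c)^{n-2}+\int_{|y|>\delta'\sqrt n}e^{-\varepsilon|y|^2/2}dy\Big)\longrightarrow0 .
\]

It follows that the characteristic function of $T_n$ converges in $L_1$ to $e^{-s_\varepsilon|\xi|^2/2}$, where $s_\varepsilon=\sigma_r^2+M^2/(H+\varepsilon)$. Fourier inversion gives uniform convergence of the densities. In polar coordinates one checks that $\sigma_r^2+M^2/H=\Gamma(\mu,r)$, both sides being infinite when $\phi'(r)=0$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:general}]
The product of $k$ copies of $\mu^n_{f_n}$ is a restriction of $\mu^{kn}$. Let the rows of $A$ be the $k$ normalized block diagonals. Then the density of $AX$ converges uniformly to that of $\sqrt s\,G$ in $\R^{kd}$, where $s=s_\varepsilon$ can be taken arbitrarily close to $\Gamma(\mu)$. This proves that 2) is optimal.

For 3) we may assume that $h(|y|^2)$ is locally integrable on $\R^{kd}$, since otherwise both sides are infinite. Uniform convergence on $\{|y|\le1\}$ and Fatou's lemma on $\{|y|>1\}$, where $h(|y|^2)\le h(1)$, give $\limsup_n\E h(|AX|^2)\le\E h(s|G|^2)$. Now let $s\uparrow\Gamma(\mu)$.
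\end{proof}

On the line, a restriction of a product without unimodality can split into two distant parts.

\begin{proposition}\label{prop:nonuni}
Suppose that $\mu$ has a bounded even density on $\R$, no version of which is nonincreasing on $[0,+\infty)$. Then there are even log-concave $f_n$ and constants $c,C>0$ such that, for large $n$, the density of $T_n$ is at most $Ce^{-cn}$ on $[-c\sqrt n,c\sqrt n]$.
\end{proposition}

\begin{proof}
The function $r\mapsto\mu([0,r])$ is continuous and not concave, so it is not midpoint concave. Hence, for some $r>0$, the function $m(y)=\mu([y-r,y+r])$ has maximum $m(0)+3\eta$ on $[-r,r]$ with $\eta>0$. Take
\[
f_n(x)=\int_{-r}^r\prod_{i=1}^n\one_{[-r,r]}(x_i-y)\,dy .
\]
Then $Z_n:=\int f_n\,d\mu^n=\int_{-r}^rm(y)^ndy\ge c\,(m(0)+2\eta)^n$. Under $\mathbb P_y$ let the $X_i$ be independent, with law $\mu$ conditioned on $[y-r,y+r]$. The density of $T_n$ at $u$ is at most
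\[
\frac{\sqrt n\,\|\phi\|_\infty}{Z_n}\int_{-r}^rm(y)^{n-1}\,\mathbb P_y\big(|X_1+\dots+X_{n-1}|\le\sqrt n|u|+2r\big)\,dy .
\]
The points with $m(y)\le m(0)+\eta$ contribute an exponentially small amount. At the other points $m(y)^{n-1}\le m(y)^n/\eta$, and
\[
|\E_yX_1|\ge\int_{r-|y|}^{r+|y|}x\,\mu(dx)\ge r\,\mu([r,r+|y|])\ge r\big(m(y)-m(0)\big)\ge r\eta .
\]
For such $y$ and $|u|\le r\eta\sqrt n/2$, Hoeffding's inequality makes the probability exponentially small, uniformly in $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:iff}]
If $\Gamma(\mu)<\infty$, apply Theorem \ref{thm:general} with $d=1$, taking $h(u)=-u^{p/2}$ for $p>0$ and $h(u)=u^{p/2}$ for $p<0$.

If $\Gamma(\mu)=\infty$, one of the two propositions provides restrictions for which the density of $T_n$ tends to $0$ uniformly on bounded sets. The hyperplane sections then tend to $0$, and $\|T_n\|_p\to\infty$. Products of $k$ copies handle codimension $k$.

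By the layer cake formula, $\mu^n_f$ is a mixture of the restrictions to the sets $\{f>t\}$. So indicators give the same extreme values. Finally, each of the three conditions in the corollary says that $\Gamma(\mu)\le\sigma^2$.
\end{proof}

\subsection{Vector Khinchin inequalities}
In \cite{Mal}, moments of independent sums are also compared in the norms of subspaces of $L_p$ and of intersection bodies. For restrictions we obtain the following.

\begin{corollary}
Let $\mu$ have a bounded even density on $\R$ with $\Gamma=\Gamma(\mu)<\infty$. Let $X$ have law $\mu^n_f$ and let $a_1,\dots,a_n\in\R^m$. If $(\R^m,\|\cdot\|)$ embeds isometrically in $L_p$ with $0<p\le2$, then
\[
\E\Big\|\sum_iX_ia_i\Big\|^p\le\Gamma^{p/2}\,\E\Big\|\sum_iG_ia_i\Big\|^p .
\]
If $m\ge2$ and $K\subset\R^m$ is an intersection body, then
\[
\E\Big\|\sum_iX_ia_i\Big\|_K^{-1}\ge\Gamma^{-1/2}\,\E\Big\|\sum_iG_ia_i\Big\|_K^{-1}.
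\]
For every such space or body, the constant is the best one that is independent of $n$, $f$ and the $a_i$.
\end{corollary}

\begin{proof}
In the first case $\|y\|^p$ is a positive mixture of functions $|y\cdot u|^p$, and Theorem \ref{thm:main} applies to each of them.

In the second case we use the theorem of Goodey and Weil \cite{GW}: on the sphere, $\|\cdot\|_K^{-1}$ is a uniform limit of finite sums of functions $|Ly|^{-1}$ with $L$ linear and invertible. Since $|Ly|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-t^2|Ly|^2/2}dt$, part 1) of Theorem \ref{thm:general} gives the inequality for these sums. It passes to the limit because the ratio of the sum to $\|\cdot\|_K^{-1}$ tends to $1$ uniformly.

Optimality follows as in Theorem \ref{thm:general}, from $m$ independent copies of the restriction in Proposition \ref{prop:sharp}.
\end{proof}

\subsection{Examples}\label{sec:examples}
The two hypotheses of \cite{Mal} have counterparts for the density itself, and under either of them $\Gamma(\mu)$ is explicit. Let $\mu$ be a radial unimodal measure, and put $\kappa(r)=|\phi'(r)|/(r\phi(r))$ and $d\nu=t^{d-1}\phi(t)dt$. Then \eqref{eq:cond} reads $r^d\phi(r)\le\kappa(r)R_s(r)$. In the first two cases below $\phi$ is locally Lipschitz in the interior of $\{\phi>0\}$, and there
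\[
r^d\phi(r)=\int_0^r\big(d-\kappa(t)t^2\big)\,d\nu .
\]

$\bullet$ \textbf{Case $\phi(\sqrt t)$ log-convex.} If $\sigma^2=\frac1d\int|x|^2d\mu$ is finite, then $\Gamma(\mu)=\sigma^2$. Here $\kappa$ is nonincreasing. If $\kappa(r)\sigma^2\ge1$, then $d-\kappa(t)t^2\le\kappa(r)(\sigma^2d-t^2)$ for $t<r$, and we integrate over $(0,r)$. If $\kappa(r)\sigma^2<1$, we use instead
\[
r^d\phi(r)=\int_r^\infty\big(\kappa(t)t^2-d\big)\,d\nu\le\kappa(r)\int_r^\infty(t^2-\sigma^2d)\,d\nu=\kappa(r)R_{\sigma^2}(r).
\]
So $\Gamma(\mu)\le\sigma^2$. Theorem \ref{thm:general} with $f=1$ and $h(u)=-u$ gives the reverse inequality.

This class contains the Gaussian mixtures with bounded density and finite variance. It also contains Huber's density, for which $V(x)=x^2/2$ on $[-1,1]$ and $V(x)=|x|-\frac12$ elsewhere. That density is not analytic on $(0,+\infty)$, so it is not a Gaussian mixture.

$\bullet$ \textbf{Case $\phi(\sqrt t)$ log-concave.} Now $\kappa$ is nondecreasing and $\Gamma(\mu)=s:=1/\kappa(0^+)$. Indeed $\Gamma(\mu,r)\to s$ as $r\to0$. If $s<\infty$, then $s\kappa\ge1$ gives $R_s(r)\ge s\,r^d\phi(r)\ge r^d\phi(r)/\kappa(r)$. In particular $\Gamma(\mu)=+\infty$ for the densities proportional to $e^{-|x|^q}$ with $q>2$.

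$\bullet$ \textbf{Truncated exponential.} For the density proportional to $e^{-|x|}\one_{(-L,L)}$ on $\R$ one finds $\Gamma(\mu,r)=2-2r/(e^r-1)$. Hence $\Gamma(\mu)=2-2L/(e^L-1)$. For small $L$ this is about $L$, whereas the variance is about $L^2/3$.

$\bullet$ \textbf{The Fourier condition is not sufficient.} The density $2(1-|x|)_+^3$ satisfies the log-convexity hypothesis of \cite{Mal}, where this example is attributed to Nayar. Its variance is $\frac1{15}=\frac{30}{450}$, while $\Gamma(\mu,\frac12)=\frac{31}{450}$. Thus the sharp Gaussian bounds for this product measure fail for some of its restrictions.

\section{Log-concave measures in a fixed dimension}\label{sec:fixed}

In this section $d=1$ and $\phi=\phi(0)e^{-V}$ is even and log-concave. The letter $C$ denotes universal constants.

\subsection{Laplace transforms}
Define
\[
\Psi(t)=\sup_{r>0,\ y\in\R}\ \frac{\int_{y-r}^{y+r}e^{tx}\phi(x)\,dx}{\int_{-r}^r\phi(x)\,dx}\in[1,+\infty].
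\]
The next proof combines a simple case of the rearrangement inequality of \cite{BLL} with Kanter's comparison argument \cite{Kan}. This combination is familiar in stochastic geometry; see \cite{PP}.

\begin{proposition}\label{prop:laplace}
If $X$ has law $\mu^n_f$, then $\E e^{\langle\theta,X\rangle}\le\prod_i\Psi(\theta_i)$ for all $\theta\in\R^n$. Moreover, $\Psi$ is the smallest function with this property for all $n$ and $f$.
\end{proposition}

\begin{proof}
We may assume that all $\Psi(\theta_i)$ are finite. Then $\phi_i(x)=e^{\theta_ix}\phi(x)$ is integrable and log-concave, so its superlevel sets are nested bounded intervals. Let $\phi_i^*$ be obtained by centering each of them at the origin. The layer cake formula and \eqref{eq:anderson} give
\[
\int f\prod_i\phi_i(x_i)\,dx\le\int f\prod_i\phi_i^*(x_i)\,dx .
\]
For each $r$ there is an interval $I$ of length $2r$ which, up to endpoints, contains the shorter superlevel sets of $\phi_i$ and lies in the longer ones. So
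\[
\int_{-r}^r\phi_i^*=\int_I\phi_i\le\Psi(\theta_i)\int_{-r}^r\phi .
\]
Hence $\int u\phi_i^*\le\Psi(\theta_i)\int u\phi$ for every unimodal $u$ on $\R$. Since marginals of unimodal functions are unimodal, we can replace $\phi_i^*$ by $\Psi(\theta_i)\phi$ one index at a time. This proves the inequality.

For optimality, take $f(x)=\int_{-L}^L\prod_i\one_{[-r,r]}(x_i-y)\,dy$. By \eqref{eq:anderson},
\[
\E e^{t(X_1+\dots+X_n)}\ge\frac1{2L}\int_{-L}^L\left(\frac{\int_{y-r}^{y+r}e^{tx}\phi(x)\,dx}{\int_{-r}^r\phi(x)\,dx}\right)^ndy .
\]
Take $n$-th roots, let $n\to\infty$, and take the supremum over $L$ and $r$.
\end{proof}

\subsection{Moments}
By dilation we assume from now on that $\rho=1$. Then $V(x)\le|x|$ for $|x|\le1$ and $V(x)\ge|x|$ for $|x|>1$. Also $N\le V$, and $N(x)\le x^2$ on $[-1,1]$. The ratio $N(x)/x^2$ is nondecreasing on $(0,1]$ and $N(1)=V(1)$, so $N(x)/x$ is nondecreasing on $(0,+\infty)$.

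Let $N^*(t)=\sup_x(tx-N(x))$, and define $V^*$ likewise. Then $N^*$ is even and convex, $N^*(0)=0$, and
\begin{equation}\label{eq:Nstar}
N^*\ge V^*,\qquad N^*(t)\ge|t|-1,\qquad N^*(2t)\ge t^2\ \text{ for }|t|\le1 .
\end{equation}

\begin{lemma}\label{lem:Psi}
For all $t$ we have $\log\Psi(t)\le N^*(Ct)$.
\end{lemma}

\begin{proof}
By convexity it suffices to prove $\log\Psi(t)\le CN^*(Ct)$. By symmetry we may take $t>0$ and $y\ge0$. Put
\[
J=\int_{y-r}^{y+r}e^{tx-V(x)}dx,\qquad P=\int_{-r}^re^{-V(x)}dx .
\]
Since $e^{-V/2}$ is unimodal and $V(x/2)\le V(x)/2$,
\[
J\le e^{V^*(2t)/2}\int_{-r}^re^{-V(x)/2}dx\le2e^{V^*(2t)/2}P .
\]
This settles the case $t\ge\frac14$, where $N^*(8t)\ge1$. From now on $t<\frac14$.

If $y\ge r$, substitute $x=y-r+2z$ with $0\le z\le r$. Then $V(z)\le V(x)/2$, and we get $J\le e^{V^*(2t)/2}P$.

If $y<r$, let $a=r-y$, and write $x=a+2z$ on $[a,r+y]$. Then
\[
J=\int_{-a}^a\cosh(tu)e^{-V(u)}du+2\int_0^ye^{tx-V(x)}dz,\qquad P=\int_{-a}^ae^{-V(u)}du+2\int_0^ye^{-V(a+z)}dz .
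\]
By convexity $V(a+z)\le(1-z/x)V(x)$. Thus $e^{tx-V(x)}\le e^{w}e^{-V(a+z)}$ with $w=tx-zV(x)/x$. For $z\ge a$ we have $x\le3z$, so $w\le V^*(3t)/3$. For $z<a$ we have $w\le3ta-zV(a)/a$, which can be positive only when
\[
z\le z_0:=\min\{a,\,3ta^2/V(a)\}.
\]
Using $e^{3ta}-1\le3tae^{3ta}$, we conclude that
\[
J\le e^{V^*(3t)/3}P+\int_{-a}^a(\cosh(tu)-1)e^{-V(u)}du+6taz_0\,e^{3ta-V(a)} .
\]
The middle term is at most $P\int(\cosh(tu)-1)\,\mu(du)\le Ct^2P$, because $\cosh$ increases with $|u|$ and $\phi(u)\le Ce^{-|u|}$.

It remains to bound the last term. If $a>1$, then $V(a)\ge a$ and $P\ge2/e$, so this term is at most $18t^2a^2e^{-a/4}\le Ct^2P$. If $a\le1$, then $P\ge2ae^{-V(a)}$, so it is at most $Ctz_0P$. In that case $N(z_0)\le z_0^2V(a)/a^2\le3tz_0$, whence $3tz_0\le N^*(6t)$. By \eqref{eq:Nstar}, in both cases
\[
J/P\le e^{N^*(3t)}+CN^*(6t)\le e^{(C+1)N^*(6t)}.\qedhere
\]
\end{proof}

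\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $T=\langle\theta,X\rangle$ and $D=\|\theta\|_{N,p}$.

\emph{Upper bound.} Since $N(x)/x$ is nondecreasing, $\langle\theta,x\rangle\le D\max\{1,\frac1p\sum_iN(x_i)\}$ for all $x$. Therefore $\sum_iN^*(p\theta_i/D)\le p$. Proposition \ref{prop:laplace} and Lemma \ref{lem:Psi} give $\E e^{\pm pT/(CD)}\le e^p$. As $|z|^p\le e^{p(|z|-1)}$, we obtain $\E|T|^p\le2(CD)^p$.

\emph{Lower bound.} We may assume $\theta_i\ge0$. Fix $x_i\ge0$ with $\sum_iN(x_i)\le p$. For radii $r_i$ to be chosen, let $m_i(w)$ and $c_i(w)$ be the mass and the barycenter of $\mu$ on $[w-r_i,w+r_i]$. We choose $r_i>0$ and $v_i\ge0$ so that
\begin{equation}\label{eq:choice}
m_i(w)\ge e^{-N(x_i)}m_i(0)\ \text{ for }0\le w\le v_i,\qquad c_i(w)\ge\frac{x_i}{8e}\ \text{ for }\frac{v_i}2\le w\le v_i .
\end{equation}
If $x_i=0$, take $v_i=0$ and $r_i=1$. If $x_i>1$, take $v_i=x_i/2$ and $r_i=x_i/8$. The intervals then lie in $[-x_i,x_i]$, and to the right of $x_i/8$ when $w\ge v_i/2$, so \eqref{eq:choice} holds.

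If $0<x_i\le1$, pick $\ell\in[x_i,1]$ with $N(x_i)=x_i^2V(\ell)/\ell^2$, and take $r_i=\ell/4$ and $v_i=x_i/4$. The intervals lie in $[-\ell/2,\ell/2]$. There $\phi\ge\phi(0)/e$, and $V$ is Lipschitz with constant $2V(\ell)/\ell$. So for $0\le w\le v_i$,
\[
m_i(0)-m_i(w)=\int_0^w\big(\phi(r_i-z)-\phi(r_i+z)\big)dz\le\phi(0)\frac{2V(\ell)}\ell\,w^2,\qquad m_i(w)\ge\frac{\ell\,\phi(0)}{2e}.
\]
Hence $\log\frac{m_i(0)}{m_i(w)}\le4eV(\ell)w^2/\ell^2\le N(x_i)$. Also $c_i(w)=m_i(w)^{-1}\int_{r_i-w}^{r_i+w}z\phi(z)dz\ge w/e$. This proves \eqref{eq:choice}.

Now take $f(z)=\int_{-1}^1\prod_i\one_{[-r_i,r_i]}(z_i-yv_i)\,dy$. To sample from $\mu^n_f$, first draw $Y\in[-1,1]$ with density proportional to $\prod_im_i(yv_i)/m_i(0)$, and then draw the coordinates independently from $\mu$ on the corresponding intervals. By \eqref{eq:anderson} and \eqref{eq:choice}, this product lies in $[e^{-p},1]$. Thus $\mathbb P(|Y|\ge\frac12)\ge\frac12e^{-p}$. On that event $|\E[T\,|\,Y]|\ge\langle\theta,x\rangle/(8e)$, so Jensen's inequality gives $\|T\|_p\ge\langle\theta,x\rangle/(16e^2)$.

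\emph{The covariance.} Since $\|\theta\|_{N,1}\le\|\theta\|_{N,2}\le2\|\theta\|_{N,1}$, the left-hand side of \eqref{eq:covn} is comparable to $\sup\{|x|^2:\sum_iN(x_i)\le1\}$. Call the right-hand side $D_n$. An admissible $x$ has $|x_i|\le1$. With $\ell$ as above,
\[
x_i^2\le\frac{x_i^2}{\ell^2}\,D_n\Big(V(\ell)+\frac1n\Big)\le D_n\Big(N(x_i)+\frac1n\Big),
\]
so $|x|^2\le2D_n$. Conversely, for $0<r\le1$ the vector with all coordinates equal to $r/\sqrt{1+nV(r)}$ is admissible, and its squared length is $r^2/(V(r)+1/n)$.
\end{proof}

\section{Final Remarks}\label{sec:final}

\subsection{Nested sections}
Theorem \ref{thm:main} also compares sections of $\mu^n$ itself. If $\Gamma(\mu)<\infty$ and $F\subset E$ are subspaces of $\R^n$ with $\dim E-\dim F=k$, then
\[
\int_E\prod_i\phi(x_i)\le\big(2\pi\Gamma(\mu)\big)^{k/2}\int_F\prod_i\phi(x_i).
\]
To see this, use the subspace $F\oplus E^\perp$, and let $f$ be a centered Gaussian density in the $E^\perp$ variable whose variance tends to $0$. The integral of $f\prod_i\phi(x_i)$ over $F\oplus E^\perp$ is at most $\int_F\prod_i\phi(x_i)$, by unimodality. On the other side, Fatou's lemma gives $\liminf\int f\,d\mu^n\ge\int_E\prod_i\phi(x_i)$, since the version of $\phi$ fixed in Section \ref{sec:radial} is lower semicontinuous.

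\subsection{Sections and spectral gaps in a fixed dimension}
Let $\mu$ be even and log-concave. For an even log-concave density on $\R$, the value at $0$ is comparable to the reciprocal of the standard deviation \cite{Hen}. So Theorem \ref{thm:fixed} gives $\inf_fS_f(\theta^\perp)\asymp1/\|\theta\|_{N,1}$ for every unit vector $\theta$. The last step of its proof shows that, in every dimension, the main diagonal is extremal up to a universal factor.

The Poincar\'e constant of a log-concave measure on $\R^n$, $n\ge2$, lies between $\|\Cov\|_{op}$ and $C\log n\,\|\Cov\|_{op}$ \cite{Kla}. Hence \eqref{eq:covn} determines the largest Poincar\'e constant of a restriction, which is the quantity studied in \cite{BK}, within that logarithmic factor. Any better bound in the Kannan--Lov\'asz--Simonovits problem carries over directly.

\subsection{Correlation inequalities}
Let $\mu$ have a bounded even density and finite variance. Suppose that $\mu^n(K\cap L)\ge\mu^n(K)\mu^n(L)$ for all $n$ and all symmetric convex sets $K,L$. Integrating over the slabs $L=\{|\langle\theta,x\rangle|\le t\}$ gives condition (1) of Corollary \ref{cor:iff}. Condition (3) is therefore a pointwise necessary condition for a product measure to satisfy the correlation inequality in all dimensions. We do not claim that it is sufficient.

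\end{document}
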